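# A sharp bound on the generalized Lyapunov exponent and the limits of universality in 1D Anderson localisation with Lévy disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** I consider the one-dimensional Schrödinger equation at energy $k^2>0$ with a symmetric Lévy white noise potential, and compare its generalized Lyapunov exponent $\Lambda(q)$, when finite, with the weak disorder formula $\Lambda_0(q)$ obtained by Texier. For $0<q<2$ and any disorder strength, I prove that $k\,\Phi_q(\Lambda/k)\le\Lambda_0$, where $\Phi_q(\lambda)>\lambda$ is explicit and independent of the disorder law. The bound is optimal. It becomes an equality at $q=2$ and is reversed for $2<q<4$. For disorder with a power law tail of index $\alpha<2$, and $q<\alpha$ bounded away from $0$, Texier's universal formula holds as $k\to\infty$ if and only if $(\alpha-q)k^{1+\alpha}\to\infty$. At every finite energy its pole at $q=\alpha$ is replaced by the singularity $(\alpha-q)^{-1/(1+\alpha)}$. The power law tail of the conductance distribution then acquires a diverging factor, whose logarithm is determined to leading order.

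---

The large deviations of a solution of $-\psi''+V\psi=k^2\psi$ are described by the generalized Lyapunov exponent (GLE)
$$\Lambda(q)=\lim_{x\to\infty}\frac1x\ln\langle\|T_x\|^q\rangle ,\tag{1}$$
where $T_x\in\mathrm{SL}(2,\mathbb R)$ propagates $(\psi'/k,\psi)$ from $0$ to $x$ and $\|\cdot\|$ is the operator norm. Here $V$ is the derivative of a nonzero symmetric Lévy process, with Lévy measure $m$:
$$\big\langle e^{-\mathrm is\int_0^xV}\big\rangle=e^{-x\mathcal L(s)},\qquad \mathcal L(s)=\frac{\sigma^2s^2}{2}+\int(1-\cos sv)\,m(dv).\tag{2}$$

Suppose $\mathcal L(s)\sim c|s|^\alpha$ as $s\to0$. By first order perturbation theory, Texier [1] found that at high energy $\Lambda$ approaches
$$\Lambda_{\rm T}(q)=\frac{c\,\Gamma(\frac{1+\alpha}2)}{k^\alpha\pi^{3/2}\,\Gamma(1+\frac\alpha2)}\,\Gamma\Big(\frac{\alpha+2+q}2\Big)\Gamma\Big(\frac{\alpha-q}2\Big)\sin\frac{\pi q}2 .\tag{3}$$
This form obeys single parameter scaling (SPS). For $\alpha<2$ he argued that it describes small but finite disorder all the way to the pole at $q=\alpha$, and he deduced a conductance density $\sim g^{-1+\alpha/2}$ as $g\to0$.

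Few results go beyond perturbation theory. Even integer moments obey closed linear equations, and $\Lambda(2)$ solves a cubic [2]. For Cauchy noise, Comtet, Texier and Tourigny found an exact secular equation [3]. Rigorous small noise expansions exist for Gaussian noise at fixed $q$ [4]. This letter shows that the cubic is the borderline case of an inequality valid for every symmetric Lévy noise. The inequality determines exactly how far (3) can be trusted on the side $q>0$.

**Main result.—** Throughout, $k>0$, $0<q<4$ and $\int_{|v|>1}|v|^qm(dv)<\infty$. Let $N(u)=\begin{pmatrix}1&u\\0&1\end{pmatrix}$ and $e_\theta=(\cos\theta,\sin\theta)^\top$. The weak disorder (random phase) values of the GLE and of the Lyapunov exponent $\gamma_1$ are
$$\Lambda_0(q)=\frac{\sigma^2q(q+2)}{16k^2}+\int m(dv)\Big[\frac1\pi\int_0^\pi\|N(v/k)e_\theta\|^q\,d\theta-1\Big],\tag{4}$$
$$\gamma_0=\frac{\sigma^2}{8k^2}+\frac12\int m(dv)\,\ln\Big(1+\frac{v^2}{4k^2}\Big).\tag{5}$$
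For $\mathcal L(s)=c|s|^\alpha$ one has $\Lambda_0=\Lambda_{\rm T}$ exactly. Define
$$\Phi_q(\lambda)=\frac2\pi\sinh\frac{\pi\lambda}2\;\frac{|\Gamma(1+\frac q2+\frac{\mathrm i\lambda}2)|^2}{\Gamma(1+\frac q2)^2}=\lambda\prod_{n\ge1}\frac{1+\lambda^2/(2n)^2}{1+\lambda^2/(2n+q)^2}.\tag{6}$$
Fix $q_0>0$. The letter $C$ denotes constants that depend on $q_0$ only.

**(A)** *At every positive energy and every disorder strength,*
$$k\,\Phi_q\big(\Lambda(q)/k\big)\ \begin{cases}\le\Lambda_0(q)&\text{for }0<q<2,\\ =\Lambda_0(q)&\text{for }q=2,\\ \ge\Lambda_0(q)&\text{for }2<q<4.\end{cases}\tag{7}$$
*Moreover $\gamma_1\le\gamma_0$: the localisation length is never shorter than its weak disorder value.*

**(B)** *Let $q_0\le q\le2$. If $\gamma_0\le k$, then*
$$1-C\,\frac{\gamma_0}k\ \le\ \frac{k\,\Phi_q(\Lambda/k)}{\Lambda_0}\ \le\ 1 .\tag{8}$$
*The bound (7) is optimal: the supremum of $\Lambda$ over all laws with a given $\Lambda_0$ is $k\,\Phi_q^{-1}(\Lambda_0/k)$. If $\Lambda_0\le k$, then*
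$$C^{-1}\Lambda_0^3/k^2\ \le\ \Lambda_0-\Lambda\ \le\ C\,\Lambda_0^3/k^2 .\tag{9}$$
*Along any sequence of laws, energies and exponents $q\in[q_0,2]$, one has $\Lambda/\Lambda_0\to1$ if and only if $\Lambda_0/k\to0$.*

**(C)** *Let $\mathcal L(s)\sim c|s|^\alpha$ as $s\to0$, with $c>0$ and $0<\alpha<2$. As $k\to\infty$,*
$$k\,\Phi_q(\Lambda/k)\sim\Lambda_{\rm T}(q)\quad\text{uniformly for }q\in[q_0,\alpha).\tag{10}$$
*In this range, $\Lambda\sim\Lambda_{\rm T}$ if and only if $(\alpha-q)k^{1+\alpha}\to\infty$. At any fixed $k$,*
$$\Lambda(q)\sim\Big(\frac B{\alpha-q}\Big)^{1/(1+\alpha)}\ \text{ as }q\uparrow\alpha,\qquad B=\frac{2c}\pi\,\Gamma(1+\alpha)^2\sin\frac{\pi\alpha}2 .\tag{11}$$

**(D)** *For the disorder of (C), and any fixed $k$ and length $L>0$, the conductance $g_L$ satisfies, as $g\to0$,*
$$\mathrm{Proba}\{g_L<g\}=g^{\alpha/2}\exp\left\{(2+\alpha+o(1))\Big[\frac B2\Big(\frac L{1+\alpha}\Big)^{1+\alpha}\ln\frac1g\Big]^{1/(2+\alpha)}\right\}.\tag{12}$$

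**Models.—** With $X(x)=\int_0^xV$, the Schrödinger equation means
$$d\psi=\psi'dx,\qquad d\psi'=-k^2\psi\,dx+\psi\,dX.$$
The Frisch–Lloyd model, with impurity density $\rho$ and weight distribution $p$, is the case $\sigma=0$, $m=\rho p$. Then $T_x$ is the matrix product of [1], up to a rotation.

The moment assumption gives $\langle\sup_{y\le x}\|T_y\|^q\rangle<\infty$. To see this, cut the interval at the jumps with $|v|>1$; between them one has a linear equation with bounded jumps, whose solution has moments of all orders. By submultiplicativity, the limit (1) exists, $0\le\Lambda<\infty$, and $\langle\|T_x\|^q\rangle\ge e^{\Lambda x}$.

Measuring lengths in units of $1/k$ replaces $\mathcal L(s)$ by $\mathcal L(s/k)/k$ and divides $\Lambda$, $\Lambda_0$ and $\gamma_0$ by $k$. I therefore set $k=1$ except where it is displayed.

The average of $\ln\|N(v)e_\theta\|$ over $\theta$ is $\frac12\ln(1+v^2/4)$, which is at least $\frac1{10}\min(1,v^2)$. Hence
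$$\Lambda_0\ge q\gamma_0,\qquad \mathcal L(s)\le20\,\gamma_0(1+s^2).\tag{13}$$

Put $A_q=\frac1\pi\int_0^\pi\sin^q\theta\,d\theta$. Formula 3.892.1 of [5] gives
$$R_{\rm f}(\lambda):=\int_0^\infty e^{-\lambda t}|\sin t|^q\,dt=\frac{A_q}{\Phi_q(\lambda)} .\tag{14}$$
Since $|\sin t|\le t$, we have $\Phi_q(\lambda)\ge A_q\lambda^{1+q}/\Gamma(1+q)$. The two sides are asymptotically equal as $\lambda\to\infty$, uniformly for $q\le2$. The product (6) shows that $\Phi_q(\lambda)/\lambda$ exceeds $1$ and increases with both $\lambda>0$ and $q$. It also gives $\Phi_2(\lambda)=\lambda(1+\lambda^2/4)$.

**Formalism.—** Let $\psi$ be the solution with $\psi(0)=0$ and $\psi'(0)=1$. Write $\Psi=(\psi',\psi)$ and $z=\psi'/\psi$. For $\lambda>\Lambda$ define a number $R$ and a probability law $\mu$ by
$$R(\lambda)=\int_0^\infty e^{-\lambda x}\langle|\psi(x)|^q\rangle\,dx,\qquad \mu(dz)=\frac1R\int_0^\infty e^{-\lambda x}\big\langle|\psi(x)|^q;\ z(x)\in dz\big\rangle\,dx .$$
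Let $\phi(s)=\int e^{-\mathrm isz}\mu(dz)$. The same objects without disorder are $R_{\rm f}$, $\mu_{\rm f}$ and $\phi_{\rm f}$.

*Step 1: $R$ diverges at $\Lambda$.* Let $y_1,y_2$ be independent and uniform on $[0,\eta]$. There is $\kappa>0$, independent of $x$ and of $q\ge q_0$, such that
$$\langle|\psi(x+y_1+y_2)|^q\rangle\ge\kappa^q\langle\|T_x\|^q\rangle .\tag{15}$$

Indeed, $\psi(x+y_1+y_2)$ has the law of a product $\ell^\top T_x\xi$ of independent factors. Here $\xi$ is a copy of $\Psi(y_1)$, and $\ell^\top$ is the second row of a copy of $T_{y_2}$. For each realisation of the noise, $\xi$ spans $\mathbb R^2$ as $y_1$ varies, and so does $\ell$ as $y_2$ varies. By right continuity this remains true after removing null sets. Thus $\langle|\ell^\top M\xi|^{q_0}\rangle>0$ for every matrix $M\ne0$. This function of $M$ is homogeneous and lower semicontinuous, so it is at least $(\kappa\|M\|)^{q_0}$ for some $\kappa>0$. Jensen's inequality gives (15).

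Integrating (15) against $e^{-\lambda x}$, or using it at $x=L$, yields
$$R(\lambda)\ge\frac{\kappa^qe^{-2\lambda\eta}}{\lambda-\Lambda},\qquad \langle\|T_L\|^q\rangle\le\frac{e^{\lambda(L+2\eta)}}{\kappa^q\,\eta}\,R(\lambda).\tag{16}$$

*Step 2: an equation for $\phi$.* Let $F$ be homogeneous of degree $q$, with $F$ and $\partial_{\psi'}F$ of class $C^1$ on $\mathbb R^2\setminus\{0\}$. Itô's formula applies to $F(\Psi)$, because $\psi$ is continuous and of finite variation. The generator $\mathcal A$ satisfies $|\mathcal AF|\le\mathrm{const}\,\|\Psi\|^q$, so the moment bounds above give
$$\int_0^\infty e^{-\lambda x}\big\langle(\lambda-\mathcal A)F(\Psi(x))\big\rangle\,dx=F(1,0).\tag{17}$$
Here $\mathcal A$ is the sum of the free part $\psi'\partial_\psi-\psi\partial_{\psi'}$ and a noise part, which vanishes on $\psi=0$. On $F=|\psi|^qf(z)$ they give respectively $|\psi|^q[qzf-(1+z^2)f']$ and $|\psi|^q\mathcal Gf$, where
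$$\mathcal Gf(z)=\frac{\sigma^2}2f''(z)+\int m(dv)\Big[\frac{f(z+v)+f(z-v)}2-f(z)\Big].$$

Take $f(z)=\int\chi(s)e^{-\mathrm isz}ds$ with $\chi\in C_c^\infty(0,\infty)$. Then $F$ is smooth away from the origin and $F(1,0)=0$. Equation (17) becomes the weak form of
$$H\phi=-\mathrm iQ\phi\quad(s>0),\qquad H=-\frac{d^2}{ds^2}+\frac qs\frac d{ds}+1,\qquad Q(s)=\frac{\mathcal L(s)+\lambda}s .\tag{18}$$
The coefficients are continuous, so $\phi$ is $C^2$ on $(0,\infty)$. This is the differential equation of [1,6]. Here it holds for every $\lambda>\Lambda$, and no secular condition is needed.

*Step 3: a comparison principle.* Let $\nu=(q+1)/2$. The probability law $\mu_0(dz)\propto(1+z^2)^{-1-q/2}dz$ has Fourier transform
$$\phi_0(s)=\frac{2^{1-\nu}}{\Gamma(\nu)}\,s^\nu K_\nu(s).$$
It satisfies $H\phi_0=0$ and $\phi_0(0)=1$, and it decays exponentially.

The operator $H$ obeys the following maximum principle. Let $u$ be continuous and bounded above on $[0,\infty)$, with $u(0)\le0$. If $u$ is $C^2$ and $Hu\le0$ wherever $u>0$, then $u\le0$. Otherwise, for small $\epsilon>0$, the function $u-\epsilon s^\nu I_\nu(s)$ would have a positive interior maximum. At that point $H$ applied to it would be positive, which is impossible since $H(s^\nu I_\nu)=0$.

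Where $\phi\ne0$, write $\phi=re^{\mathrm i\vartheta}$. Multiplying (18) by $e^{-\mathrm i\vartheta}$ and taking the real part gives $Hr=-r\vartheta'^2\le0$. This is the argument of Kato's inequality [7]. The maximum principle, applied to $|\phi|-\phi_0$ and to $|\phi_{\rm f}|-\phi_0$, gives
$$|\phi|\le\phi_0,\qquad|\phi_{\rm f}|\le\phi_0 .\tag{19}$$

**The inequality.—** For a probability law $\mu'$ with a finite $q$-th moment, set
$$f_{\mu'}(z)=\int|z+w|^q\mu'(dw),\qquad\Sigma(\mu'',\mu')=\int\mathcal Gf_{\mu'}\,d\mu'' .$$
Consider the test function
$$F(\Psi)=\int_0^\infty e^{-\lambda t}|\psi\cos t+\psi'\sin t|^q\,dt=R_{\rm f}\,|\psi|^qf_{\mu_{\rm f}}(z).$$
The free part of $\mathcal A$ maps it to $\lambda F-|\psi|^q$. This function is continuous, so the homogeneous function $F$ is $C^1$. Combining the same relation with Euler's identity gives
$$\|\Psi\|^2\partial_{\psi'}F=(q\psi'-\lambda\psi)F+\psi|\psi|^q,$$
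so $\partial_{\psi'}F$ is also $C^1$. Since $F(1,0)=R_{\rm f}$, equation (17) reads $R-RR_{\rm f}\,\Sigma(\mu,\mu_{\rm f})=R_{\rm f}$. This is an exact Dyson equation:
$$\frac1R=\frac1{R_{\rm f}}-\Sigma(\mu,\mu_{\rm f}).\tag{20}$$

The weak disorder formula involves the same bilinear form. The law $\mu_0$ is that of $\cot\theta$ under $\sin^q\theta\,d\theta/(\pi A_q)$, and so $f_{\mu_0}(z)=(1+z^2)^{q/2}$. Moreover $\sin^q\theta\,f_{\mu_0}(\cot\theta+v)=\|N(v)e_\theta\|^q$, and the $\theta$-average of $\sin^q\theta\,f''_{\mu_0}(\cot\theta)$ is $q(q+2)/8$. Therefore
$$\Lambda_0=A_q\,\Sigma(\mu_0,\mu_0).\tag{21}$$

To compare (20) with (21), let $q\ne2$ and use the classical representation
$$|y|^q=b_q\int_0^\infty\Big(1-\cos sy-\mathbf 1_{q>2}\,\frac{s^2y^2}2\Big)\frac{ds}{s^{1+q}},\qquad b_q=\frac2\pi\,\Gamma(1+q)\sin\frac{\pi q}2 .$$
For $\mu'=\mu_{\rm f}$ or $\mu_0$, with Fourier transform $\hat\mu'$, it gives
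$$\frac{f_{\mu'}(z+v)+f_{\mu'}(z-v)}2-f_{\mu'}(z)=b_q\int_0^\infty\Big[(1-\cos sv)\,\mathrm{Re}\big(e^{-\mathrm isz}\hat\mu'(s)\big)-\mathbf 1_{q>2}\frac{s^2v^2}2\Big]\frac{ds}{s^{1+q}} .$$
Integrate this against $m(dv)$ and $\mu''(dz)$. The Gaussian part of $\mathcal G$ is obtained by dividing by $v^2$ and letting $v\to0$, by dominated convergence. The result is
$$\Sigma(\mu'',\mu')=b_q\int_0^\infty\Big[\mathcal L(s)\,\mathrm{Re}(\hat\mu''\hat\mu')-\mathbf 1_{q>2}\frac{\mathcal L''(0)s^2}2\Big]\frac{ds}{s^{1+q}} .\tag{22}$$
For $q<2$ the exchanges of integrals are justified by (19) and by $\int_0^1\mathcal L(s)s^{-1-q}ds<\infty$, which is equivalent to the moment assumption. For $q>2$ they are justified because the integrand has a constant sign.

Equations (14) and (20)–(22) give the central identity
$$\frac{A_q}{R(\lambda)}=\Phi_q(\lambda)-\Lambda_0+\Delta(\lambda),\qquad\Delta(\lambda)=A_qb_q\int_0^\infty\mathcal L(s)\big[\phi_0^2-\mathrm{Re}(\phi\,\phi_{\rm f})\big]\frac{ds}{s^{1+q}} .\tag{23}$$
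For $q=2$, the form $\Sigma=\mathcal L''(0)$ does not depend on its arguments, and (23) holds with $\Delta=0$.

By (19) the bracket in $\Delta$ is nonnegative, so $\Delta$ has the sign of $\sin(\pi q/2)$. By (16), $1/R\to0$ as $\lambda\downarrow\Lambda$. Hence
$$\Lambda_0-\Phi_q(\Lambda)=\lim_{\lambda\downarrow\Lambda}\Delta(\lambda),\tag{24}$$
which proves (7). At $q=2$ it is the known cubic [2].

Finally, for small $q$, Jensen's inequality and (7) give $\gamma_1\le\Lambda(q)/q\le\Lambda_0(q)/q$. The right side decreases to $\gamma_0$ as $q\downarrow0$. This completes (A).

**GLE at weak disorder.—** To prove (B), I bound $\Delta$ from above for $q_0\le q<2$. Put $\omega=\lambda+\gamma_0$. Then $Q\le C\omega(1+s^2)/s$ by (13), and $\phi_0\le Ce^{-s/2}$.

From (18), $|H\,\mathrm{Im}\,\phi|\le Q\phi_0$. On the other hand,
$$H(se^{-s/2})=\Big(\frac qs+1-\frac q2+\frac{3s}4\Big)e^{-s/2}\ge\frac q3\,\frac{1+s^2}s\,e^{-s/2}.$$
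The maximum principle and (19) therefore give $|\mathrm{Im}\,\phi|\le C\min(1,\omega s)\,e^{-s/2}$.

Now let $\beta=1+q/2$ and $\Omega=\min(\omega^2,\omega^\beta)$. Use $\min(1,\omega s)\le\omega s$ if $\omega\le1$, and $\min(1,\omega s)\le(\omega s)^{\beta-1}$ otherwise. This gives
$$H(\phi_0-\mathrm{Re}\,\phi)=-Q\,\mathrm{Im}\,\phi\le C\,\Omega\,s^{\beta-2}.$$
Since $Hs^\beta\ge\frac q2s^{\beta-2}$, a second use of the maximum principle yields
$$0\le\phi_0-\mathrm{Re}\,\phi\le C\min(1,\Omega s^\beta).$$
The same bound holds for $\phi_{\rm f}$.

For $|a|,|b|\le1$ one has $1-\mathrm{Re}(ab)\le2(1-\mathrm{Re}\,a)+2(1-\mathrm{Re}\,b)$. Applying this to $a=\phi/\phi_0$ and $b=\phi_{\rm f}/\phi_0$ gives
$$\Delta\le C\,b_q\gamma_0\int_0^\infty\min(1,\Omega s^\beta)\,(1+s^2)e^{-s/2}\frac{ds}{s^{1+q}} .$$
The integral is at most $C\min(\omega^2,\omega^q)/(\beta-q)$, while $b_q\le C(\beta-q)$. By (24), at every disorder strength and for $q_0\le q\le2$,
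$$0\le\Lambda_0-\Phi_q(\Lambda)\le C\gamma_0\min(\omega^2,\omega^q),\qquad\omega=\Lambda+\gamma_0 .\tag{25}$$

The statements of (B) follow from (25).

- *Proof of (8).* Let $\gamma_0\le1$. If $\omega\le2$, then $\omega^2\le2\omega\le C\Lambda_0$ by (7) and (13). If $\omega>2$, then $\Lambda>1$ and $\omega^q\le4\Lambda^q\le C\Phi_q(\Lambda)\le C\Lambda_0$.

- *Optimality.* Take Frisch–Lloyd impurities with weights $\pm v$, and choose their density $\rho$ so that $\Lambda_0$ has the prescribed value. As $v\to\infty$, one has $\rho=O(v^{-q})$ and $\gamma_0=O(v^{-q}\ln v)\to0$. By (8), $\Phi_q(\Lambda)\to\Lambda_0$.

- *Proof of (9).* For $0\le\lambda\le1$, (6) gives $\lambda^3/C\le\Phi_q(\lambda)-\lambda\le\lambda^3/4$. Together with (25) and $\omega\le C\Lambda_0$, this proves the upper bound. If $\Lambda\ge\Lambda_0/2$, the lower bound follows from $\Lambda_0-\Lambda\ge\Phi_q(\Lambda)-\Lambda$. Otherwise it is trivial.

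- *The criterion.* If $\Lambda_0\to0$, then $\Lambda/\Lambda_0\to1$ by (9). If $\Lambda_0\ge t>0$, then (7) gives $\Lambda/\Lambda_0\le\Phi_{q_0}^{-1}(t)/t<1$.

**Power law disorder and single parameter scaling.—** I now restore $k$. For $q<2$, equations (21) and (22) give
$$\Lambda_0=A_qb_q\int_0^\infty\mathcal L(s/k)\,\phi_0(s)^2\frac{ds}{s^{1+q}}=\frac4{\pi^2}\sin\frac{\pi q}2\int_0^\infty\mathcal L(s/k)K_\nu(s)^2\,ds .\tag{26}$$
This is the first order expression found in [1]. For $\mathcal L(s)=c|s|^\alpha$ it equals (3), by formula 6.576 of [5].

Under the assumption of (C), the moment condition holds for all $q<\alpha$. On $s\le\sqrt k$, the ratio $\mathcal L(s/k)/[c(s/k)^\alpha]$ tends to $1$ uniformly as $k\to\infty$. The range $s>\sqrt k$ contributes $O(e^{-\sqrt k})$ to (26), whereas $\Lambda_{\rm T}$ is of order $k^{-\alpha}/(\alpha-q)$. Hence $\Lambda_0\sim\Lambda_{\rm T}$ uniformly for $q\in[q_0,\alpha)$. Also $\gamma_0/k\to0$, since $\gamma_0$ decreases with $k$. Statement (B) now gives (10) and the condition $(\alpha-q)k^{1+\alpha}\to\infty$.

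Next fix $k$ and let $\delta=\alpha-q\downarrow0$. The integral (26) is dominated by small $s$, so $\Lambda_0\sim A_\alpha b_\alpha ck^{-\alpha}/\delta$. By (25),
$$\Lambda_0=k\,\Phi_q(\Lambda/k)+O(1+\Lambda^q),$$
which forces $\Lambda\to\infty$. The large $\lambda$ behaviour of $\Phi_q$ then gives $\Lambda^{1+q}\sim\Gamma(1+\alpha)b_\alpha c/\delta=B/\delta$. Since $\delta^\delta\to1$, this is (11). The same computation shows that $k\,\Phi_q^{-1}(\Lambda_0/k)$ has the asymptotics (11) too.

The two regimes are joined by a boundary layer. If $k\to\infty$ and $(\alpha-q)k^{1+\alpha}\to\tau\in(0,\infty)$, then (10) gives
$$\Phi_\alpha(\Lambda/k)\to A_\alpha b_\alpha c/\tau.$$
In this layer the GLE is still independent of the details of the disorder. However, it depends on $k$ as well as on $\gamma_0$, so SPS fails.

**Cauchy disorder.—** For $\alpha=1$ one has $\Phi_1(\lambda)=\frac2\pi(1+\lambda^2)\tanh\frac{\pi\lambda}2$, and the boundary layer is described by
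$$(k^2+\Lambda^2)\tanh\frac{\pi\Lambda}{2k}\simeq\frac{2c}{\pi(1-q)} .$$
The same relation follows by expanding the secular equation of [3] to first order in $c$ and $1-q$, which provides an independent check. Reference [3] also studies large deviations and the conductance for Cauchy noise, and I claim no priority for (C) and (D) in that solvable case.

**Large deviations and conductance distribution.—** Titov and Schomerus pointed out that power law disorder produces power law tails [8], and the exponent was given in [1]. For the stochastic heat equation with Lévy noise, Chong and Kevei [9] found a correction to a power law of the same type as in (12), with different constants in their upper and lower bounds. The upper bound below follows their method of optimising over moments.

Set $k=1$ again; the combination $BL^{1+\alpha}$ is scale invariant. The conductance is $g_L=4/(\|T_L\|+\|T_L\|^{-1})^2$, which lies between $\|T_L\|^{-2}$ and $4\|T_L\|^{-2}$. So (12) amounts to
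$$\ln\big[t^\alpha\,\mathrm{Proba}\{\|T_L\|>t\}\big]\sim J_L(\ln t)\qquad(t\to\infty),\tag{27}$$
where
$$J_L(y)=\min_{\delta>0}\big[\delta y+L(B/\delta)^{1/(1+\alpha)}\big]=(2+\alpha)\Big[By\Big(\frac L{1+\alpha}\Big)^{1+\alpha}\Big]^{1/(2+\alpha)}.$$

*Moments at fixed length.* Take $q=\alpha-\delta$ and $\lambda=(1+\eta)\Phi_q^{-1}(\Lambda_0)$. Then $\lambda>\Lambda$ and $\Phi_q(\lambda)\ge(1+\eta)\Lambda_0$. Since $\Delta\ge0$, (23) gives $R(\lambda)\le A_q/(\eta\Lambda_0)$. Insert this in the second bound of (16), and recall that $\langle\|T_L\|^q\rangle\ge e^{\Lambda L}$. Letting $\delta\to0$ and then $\eta\to0$ gives, for every $L>0$,
$$\ln\langle\|T_L\|^{\alpha-\delta}\rangle\sim L\,(B/\delta)^{1/(1+\alpha)} .\tag{28}$$
Markov's inequality, with the minimising $\delta$, proves the upper bound in (27).

*Lower bound.* I use two Tauberian theorems from [10].

- Pitman's theorem (Theorem 8.1.10) shows that $\mathcal L(s)\sim c|s|^\alpha$ with $0<\alpha<2$ implies $m\{|v|>t\}\sim\mathrm{const}\;t^{-\alpha}$, with a positive constant.
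- Kohlbecker's theorem (Theorem 4.12.1) concerns a measure $U$ on $[0,\infty)$ with $\ln\int e^{-\delta y}U(dy)\sim K\delta^{-r}$ as $\delta\downarrow0$, where $K,r>0$. It states that $\ln U[0,y]\sim\min_{\delta>0}(\delta y+K\delta^{-r})$ as $y\to\infty$.

The second theorem turns (28) into
$$\ln\big\langle\|T_L\|^\alpha;\ \|T_L\|\le t\big\rangle\sim J_L(\ln t).\tag{29}$$

Fix $\eta\in(0,L)$. I claim that there is $\kappa'>0$ such that
$$\mathrm{Proba}\{\|T_\eta w\|>t\}\ge\kappa't^{-\alpha}\quad\text{for all }t\ge1\text{ and all unit vectors }w.\tag{30}$$
Condition on the event, of positive probability, that $[0,\eta]$ contains exactly one jump with $|v|>1$. Then $T_\eta=S_2N(v)S_1$, where $(S_1,S_2)$ is independent of $v$, and
$$\|T_\eta w\|\ge\frac{|v|\,|(S_1w)_2|-\|S_1\|}{\|S_2\|}.$$
The number $(S_1w)_2$ is the value of a nontrivial solution at an independent uniform point, so it is almost surely nonzero. The probability of the event
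$$\{|(S_1w)_2|>1/n,\ \|S_1\|<n,\ \|S_2\|<n\}$$
therefore increases to $1$ with $n$. It is lower semicontinuous in $w$, so by compactness it exceeds $1/2$ for one $n$ and all $w$. On this event, $|v|>n^2(t+1)$ implies $\|T_\eta w\|>t$. Pitman's theorem now gives (30).

Apply (30) on the interval $[L-\eta,L]$, taking for $w$ the direction of the longest image of a unit vector under $T_{L-\eta}$. By independence,
$$\mathrm{Proba}\{\|T_L\|>t\}\ge\kappa't^{-\alpha}\big\langle\|T_{L-\eta}\|^\alpha;\ \|T_{L-\eta}\|\le t\big\rangle .$$
Using (29) at length $L-\eta$ and letting $\eta\to0$ proves (27), and hence (D).

The exponent $\alpha/2$ predicted in [1] is thus correct. The power law itself is multiplied by a factor that grows faster than every power of $\ln(1/g)$.

**Conclusion.—** For $0<q\le2$, the weak disorder formula is an upper bound on the GLE at every positive energy, and (7) is the best bound that depends on the disorder only through $\Lambda_0$. For $q$ bounded away from $0$, the formula is accurate exactly when $\Lambda_0\ll k$. For power law disorder this condition fails near $q=\alpha$ however weak the disorder is, so (3) is not valid uniformly on its interval. The uniformly valid statement is (10).

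The symmetry of the noise cannot simply be dropped from (A). A constant potential larger than $k^2$ has $\sigma=m=0$, and so $\Lambda_0=0$, whereas $\Lambda>0$. I have not treated $q<0$ or $q\ge4$. Lattice and Kronig–Penney models, which have anomalies at rational wave numbers [8], are also outside the scope of these proofs.
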